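\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OAP}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

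\begin{document}

\title[Weakly convex problems with small outer approximations]
{The Oracle Complexity of Weakly Convex Constrained Problems with Small Outer Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cutting spheres method of Bednarczuk, Bruccola, Pesquet and Rutkowski solves weakly convex constrained problems globally by accumulating quadratic cuts. It may generate exponentially many cuts when two would have been enough. We ask how close any method can come to the best choice of cuts.

Suppose that $N$ unknown cuts determine the solution of an $n$-dimensional problem to accuracy $\eps$. We prove that
\[
\exp\Big(\Theta\big(\sqrt{n\,\log(1/\eps)\,\log N}\,\big)\Big)
\]
first-order oracle calls are necessary and sufficient to solve it. This holds for large $n$, for $\eps$ below a fixed power of $1/n$, and for $\eps^{-1}\le N\le\eps^{-n}$. In particular, problems described by polynomially many cuts cost $\eps^{-\Theta(\sqrt n)}$ calls, against $\eps^{-\Theta(n)}$ in the worst case.

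The upper bound is attained by a cutting spheres algorithm that cuts several random points at once and does not know $N$. The lower bound is unconditional and applies to every randomized method and every local oracle.
\end{abstract}

\keywords{Weak convexity, outer approximation, quadratic cuts, global optimization, oracle complexity}
\maketitle

\section{Introduction}

This paper concerns the global solution of
\begin{equation}\label{P}\tag{P}
\underset{x\in\A}{\text{minimize}}\quad J(x)=\tfrac12\|x\|^2,
\qquad \A=\{x\in\R^n\mid f(x)\le0\},
\end{equation}
where $f$ is weakly convex. Several constraints are covered by taking their maximum, and a weakly convex objective can be moved into the constraints \cite[Theorem 2.1]{BBPR}. We write $J^*$ for the optimal value.

A value and a subgradient of $f$ at a point give a concave quadratic minorant of $f$, called a \emph{cut}. The cut is positive on an open ball that does not meet $\A$. The \emph{Cutting spheres algorithm} of Bednarczuk, Bruccola, Pesquet and Rutkowski \cite{BBPR} minimizes $J$ outside the balls found so far, adds the cut at the minimizer, and repeats. All cluster points of its iterates solve \eqref{P}, but no bound on the number of cuts is given in \cite{BBPR}.

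On some problems every outer approximation needs exponentially many cuts. On others a few well placed cuts suffice, and one would like a method to take advantage of this. We therefore study the following question. \emph{If $N$ cuts suffice, but we are not told which, how many evaluations of $f$ and its subgradients are needed?}

\subsection{Related works}

The cutting spheres method descends from Kelley's algorithm \cite{Kelley} and its extensions to abstract convexity \cite{Rubinov}. Quadratic minorants were used for smooth global minimization in \cite{BC}. Bruccola \cite{Bruccola} adapts the method to test a heuristic solution for global optimality. Pirani \cite{Pirani} bounds the number of cuts in difference-of-convex programming by a packing number, which is exponential in the dimension in general. The complexity of finding approximate stationary points of weakly convex functions is a different question, treated in \cite{LP}.

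Comparison with the best certificate for the given instance is classical in Lipschitz optimization. In dimension one, Piyavskii's method is within a factor of about four of the best cover \cite{HJL}. In higher dimension, the instance-dependent upper and lower bounds of Bachoc, Cesari and Gerchinovitz \cite{BCG} and of Zhao \cite{Zhao} differ by a factor exponential in the dimension. For a convex set given by a separation oracle, Har-Peled, Jones and Rahul \cite{HJR} classify points in the plane within a polylogarithmic factor of the best number of queries.

The closest result in technique comes from learning theory. Following work of Alman, Patel and Servedio \cite{APS}, Patel and Vempala \cite{PV} learn an intersection of $N$ halfspaces with margin $\rho$ in time $\exp(O(\sqrt{n\log(1/\rho)\log N}))$, up to polynomial factors. They guess that a few random examples violate the same halfspace, and show that a random halfspace consistent with this guess is likely to exclude many other examples. Our Lemma~\ref{lem:progress} uses the same sampling argument and the same balance of parameters, and we claim no novelty for that idea. The lower bounds discussed in \cite{PV} are cryptographic or concern statistical queries. They match up to logarithmic factors in the exponent, and they do not apply to a method that may ask for subgradients at points of its choice. A square-root exponent also appears in the search for short resolution proofs \cite{BW}.

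\subsection{Small outer approximations and contribution}

We attach to each problem a \emph{cut number} $N_\eps$. It is the least number of cuts that remove, with margin $\eps/2$, every point $x$ with $J(x)\le J^*$ and $f(x)>\eps$. Let $Q(n,\eps,N)$ be the number of oracle calls needed to solve, to accuracy $\eps$, all normalized problems with $N_\eps\le N$. Our main result, Theorem~\ref{th:main}, is
\begin{equation}\label{eq:law}
\log Q(n,\eps,N)=\Theta\Big(\sqrt{n\log(1/\eps)\,\log N}\Big)
\end{equation}
for large $n$, $\eps\le n^{-48}$ and $\eps^{-1}\le N\le\eps^{-n}$, with absolute constants. We have not optimized the exponent $48$. Thus the logarithm of the cost is, up to a constant factor, the geometric mean of $\log N$ and the logarithm of the worst-case cost.

The upper bound (Theorem~\ref{th:upper}) holds without these restrictions on $n$, $\eps$ and $N$. It is achieved by the \emph{Joint cutting spheres algorithm}, whose output is always correct. The same algorithm competes with the lower bounds on $J^*$ that any other method proves, even a method designed for the instance (Corollary~\ref{cor:compete}). The original algorithm has no such guarantee: it can take $(c/\eps)^{(n-1)/2}$ iterations when $N_\eps\le2$ (Proposition~\ref{prop:slow}).

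The main new ingredient is the lower bound (Theorem~\ref{th:lower}), which recovers all three factors under the square root. A few cuts force part of the variable to be a positive semidefinite matrix of low rank and of order about $\sqrt n$. The remaining useful cuts are hidden behind an infinite family of nearly useless ones.

These results count oracle calls, and the upper bound also counts iterations and stored cuts. They do not bound arithmetic work. As in \cite{BBPR}, each iteration solves a nonconvex quadratic problem, and ours also samples from a set given by quadratic inequalities. Both steps use only stored data, but may take exponential time.

\subsection{Motivation}

Every cut is a constraint in the later subproblems, and the growth of these subproblems is the drawback singled out in \cite{BBPR}. In the packing experiment reported there, with nine variables, $5231$ constraints were accumulated to exclude one level of the objective. Such growth may reflect the problem itself or a poor placement of the cuts. Formula \eqref{eq:law} shows that better placement can save an exponential factor. It also shows that no rule for choosing, aggregating or discarding cuts can make the cost polynomial in $n$, $1/\eps$ and $N_\eps$.

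\subsection{Organization of the paper}
\begin{itemize}[leftmargin=5.5em]
\item[Section 2] We define the cut number and give a slow example for the original algorithm.
\item[Section 3] We introduce the Joint cutting spheres algorithm.
\item[Section 4] We bound its number of oracle calls.
\item[Section 5] We prove the lower bound and deduce \eqref{eq:law}.
\item[Section 6] We describe what remains open.
\end{itemize}

\section{About the cuts}

\subsection{Normalization and oracle}

Let $B_r$ be the closed ball of radius $r$ centered at $0$. Logarithms are natural, and $c,C$ denote positive absolute constants. We often use the fact that a ball of radius $R$ in $\R^D$ contains an $s$-net with at most $(1+2R/s)^D$ points.

\begin{assumption}\label{ass}
The function $h=f+\|\cdot\|^2$ is convex and $L$-Lipschitz on $\R^n$ for a known $L\ge1$, and $\A\cap B_1\neq\varnothing$.
\end{assumption}

The setting of \cite[Assumption 4.1]{BBPR} reduces to this one. Translate and scale the variable so that the level set considered there is $B_1$, and scale $f$ so that $h$ is convex. Then $h$ agrees near $B_1$ with a globally Lipschitz convex function. Our algorithm only evaluates $f$ in $B_1$.

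Put $r^*=\min_{x\in\A}\|x\|\le1$ and fix $\eps\in(0,1]$. An \emph{$\eps$-solution} is a point $x$ with $f(x)\le\eps$ and $J(x)\le J^*+\eps$. We allow a constraint violation because $\A\cap B_1$ may be a single point.

A \emph{cut} is a function $q=\ell-\|\cdot\|^2$, where $\ell$ is affine and $\ell\le h$. Then $q\le f$, so $q\le0$ on $\A$. The slope of $\ell$ has norm at most $L$, so $q$ is $3L$-Lipschitz on $B_1$. Convex combinations of cuts are cuts. An \emph{oracle call} at $y$ returns $h(y)$ and some $b\in\partial h(y)$, hence the \emph{tangent cut}
\[
x\mapsto h(y)+\langle b,x-y\rangle-\|x\|^2 .
\]
These are the quadratic cuts of \cite{BBPR}. All selections are assumed measurable.

\subsection{The cut number}

\begin{definition}\label{def:N}
For $0\le r\le r^*$, let $N_\eps(r)$ be the least $N\ge1$ for which there are cuts $q^1,\dots,q^N$ such that
\[
(\forall x\in B_r)\qquad f(x)>\eps\ \Longrightarrow\ \max_{1\le j\le N}q^j(x)\ge\eps/2 .
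\]
The \emph{cut number} of \eqref{P} is $N_\eps=N_\eps(r^*)$.
\end{definition}

In other words, any point with $J\le J^*$ that nearly satisfies these $N_\eps$ cuts is an $\eps$-solution. It would not be enough to ask that the cuts give the right optimal value. The single cut $(r^*)^2-\|\cdot\|^2$, when valid, does this without locating a solution on the sphere.

The tangent cuts at a maximal $\eps/(6L)$-separated subset of $B_r\cap\{f>\eps\}$ show that $N_\eps(r)\le(13L/\eps)^n$. Restricting the definition to tangent cuts would not change it. Indeed, if $y$ minimizes $h-\ell$ on $B_1$, the optimality condition gives a tangent cut at $y$ that dominates $\ell-\|\cdot\|^2$ on $B_1$.

\subsection{A slow example for the Cutting spheres algorithm}

In our notation, Algorithm~1 of \cite{BBPR} starts at $x_0=0$. It takes for $x_{k+1}$ a minimizer of $J$ subject to the tangent cuts at $x_0,\dots,x_k$.

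\begin{proposition}\label{prop:slow}
For $n\ge2$ and $\eps\le10^{-5}$ there is a problem with $L=1$ and $N_\eps\le2$ on which, for every choice of minimizers, $f(x_k)>\eps$ for all $k\le(5400\,\eps)^{-(n-1)/2}$.
\end{proposition}

\begin{proof}
Write $x^{(i)}$ for the coordinates of $x$. Let $\kappa=8\eps$, $s(x)=x^{(2)}+\frac12$ and $\Gamma=\{v\mid\|v\|=\frac12,\ v^{(1)}\ge\frac25\}$. Set $f=\max\{q^1,q^2,g\}$, where
\begin{gather*}
q^1(x)=\tfrac14-\|x\|^2+\kappa s(x),\qquad
q^2(x)=\tfrac14-\|x\|^2+\kappa\big(2s(x)-50x^{(1)}\big),\\
g(x)=\max_{v\in\Gamma}\big(27\kappa-\|x-v\|^2\big).
\end{gather*}
Then $h$ is convex and $1$-Lipschitz. On $B_{1/2}$ we have $0\le s\le1$, and $q^1>0$ except at the feasible point $(0,-\frac12,0,\dots,0)$. Hence $r^*=\frac12$. If $x\in B_{1/2}$ and $q^1(x)<\eps/2$, then $x^{(2)}<-\frac7{16}$. Since $v^{(2)}\ge-\frac3{10}$ on $\Gamma$, this gives $\dist(x,\Gamma)>\frac18$ and $g(x)<0$. If also $f(x)>\eps$, then $q^2(x)=f(x)$. Thus $N_\eps\le2$.

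We have $f(0)>\eps$, and the tangent cut at $0$ is $q^2$. It is nonpositive on
\[
V=\{x\mid\|x\|^2=\tfrac14-20\kappa,\ x^{(1)}\ge0.44\}.
\]
As long as some point of $V$ satisfies all cuts, the next iterate $x$ obeys
\[
20\kappa\le\tfrac14-\|x\|^2\le50\kappa x^{(1)}\le25\kappa .
\]
Then $v=x/(2\|x\|)$ is the unique nearest point of $\Gamma$, and $\|x-v\|^2\le(50\kappa)^2<\kappa$. So $g(x)>26\kappa\ge\max\{q^1(x),q^2(x)\}$. Therefore $f(x)>\eps$, and the new cut removes a ball of radius $\sqrt{27\kappa}$. The projection of $V$ onto $\{x^{(1)}=0\}$ is a ball of radius greater than $\frac15$. By volume, covering $V$ takes at least $(5\sqrt{27\kappa})^{-(n-1)}=(5400\,\eps)^{-(n-1)/2}$ such balls.
\end{proof}

\section{Joint cutting spheres algorithm}

In this section and the next we use
\[
\eta=\eps/8,\qquad\Lambda=(n+1)\log(50L/\eps),\qquad K=\lceil\Lambda\rceil .
\]
We first show that finding the best common cut for several points is a convex problem.

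\begin{lemma}\label{lem:joint}
Given $u_1,\dots,u_k\in B_1$, one can compute, with at most $\lceil3k\log(3L/\eta)\rceil$ oracle calls in $B_1$, a convex combination $q$ of the resulting tangent cuts such that
\[
\min_i q(u_i)\ge\min_i q'(u_i)-\eta\qquad\text{for every cut }q'.
\]
We call $q$ the \emph{joint cut} of $u_1,\dots,u_k$.
\end{lemma}

\begin{proof}
For $k=1$ take the tangent cut at $u_1$. For $k\ge2$ consider, on the unit simplex, the convex function
\[
\phi(\lambda)=h\Big(\sum_i\lambda_iu_i\Big)-\sum_i\lambda_i\|u_i\|^2 .
\]
Every cut $q'$ satisfies $\sum_i\lambda_iq'(u_i)\le\phi(\lambda)$, so $\min_iq'(u_i)\le\min\phi$.

The center of gravity method, applied to a convex function of oscillation at most $\Delta$ on a $D$-dimensional convex body, finds in $T$ steps a value within $\Delta(1-1/e)^{T/D}$ of the minimum; see \cite{NY} or \cite[Theorem 2.1]{Bubeck}. Run it on $\phi$ for $T=\lceil3k\log(3L/\eta)\rceil$ steps. Let $\lambda^t$ be its iterates, let $q_t$ be the tangent cut obtained at $\sum_i\lambda^t_iu_i$, and put
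\[
\check\phi(\lambda)=\max_t\sum_i\lambda_iq_t(u_i).
\]
At each $\lambda^t$, the function $\check\phi$ has the value and the subgradient that were used for $\phi$. So the run is also a run on $\check\phi$, whose oscillation is at most $2L+1\le3L$. Hence
$\min\check\phi\ge\min_t\phi(\lambda^t)-\eta\ge\min\phi-\eta$.
By linear programming duality, some convex combination $q$ of the $q_t$ has $\min_iq(u_i)=\min\check\phi$.
\end{proof}

The algorithm keeps a finite set $\C_t$ of cuts, and the norm $R_t$ of an incumbent $\hat x$ with $f(\hat x)\le\eps$. They define an outer approximation and a search region:
\begin{align*}
\OAP_t&=\{x\in\R^n\mid(\forall q\in\C_t)\ q(x)\le0\},\\
U_t&=\{x\in B_1\mid\|x\|<R_t,\ (\forall q\in\C_t)\ q(x)<\eta\}.
\end{align*}
Both sets decrease with $t$. We normalize volume so that $\vol B_1=1$.

\begin{algorithm}[H]
\caption{Joint cutting spheres}\label{alg}
\begin{algorithmic}[1]
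\STATE Let $\C_0$ consist of the tangent cut at $0$.
\STATE If $f(0)\le\eps$, set $\hat x=0$ and $R_0=0$. Otherwise set $R_0=+\infty$.
\FOR{$t=0,1,2,\dots$}
\STATE Choose $x_t\in\arg\min_{x\in\OAP_t}J(x)$. If $R_t\le\|x_t\|$, return $\hat x$.
\STATE Draw $i\in\{0,\dots,K\}$ and $k\in\{1,\dots,K\}$ uniformly and independently.
\STATE Let $S=U_t\cap B_s$, where $s$ is least such that $\vol S=e^{-i}\vol U_t$.
\STATE Draw $u_1,\dots,u_k$ independently and uniformly in $S$.
\STATE Add their joint cut to $\C_t$ to obtain $\C_{t+1}$.
\STATE If $f(u_1)\le\eps$, set $\hat x=u_1$ and $R_{t+1}=\|u_1\|$. Otherwise set $R_{t+1}=R_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The oracle is called in the convex hull of the samples, which may reach far into the region already excluded. The Cutting spheres algorithm never returns to that region.

\begin{lemma}\label{lem:well}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is well defined, and a returned point satisfies $f(\hat x)\le\eps$ and $J(\hat x)\le J^*$. If the algorithm does not stop at iteration $t$ and $\|x_t\|\le r$, then $\vol(U_t\cap B_r)\ge e^{-\Lambda}$.
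\end{lemma}

\begin{proof}
The set $\OAP_t$ is closed and contains $\A$. So $x_t$ exists and $\|x_t\|\le r^*\le1$, which proves the claim about $\hat x$.

Suppose the algorithm does not stop at iteration $t$. Then the first cut exceeds $\eps$ at $0$ and is nonpositive at $x_t$, so $\|x_t\|\ge\eps/(3L)$. Let $\omega=\eps/(48L)$, and consider the open ball of radius $\omega$ centered at $(1-\omega/\|x_t\|)x_t$. Its points have norm less than $\|x_t\|<R_t$ and lie at distance less than $2\omega$ from $x_t$. There every stored cut is less than $6L\omega=\eta$. So this ball lies in $U_t\cap B_r$, and its volume is $\omega^n\ge e^{-\Lambda}$. Taking $r=1$ shows that the sampling step is well defined.
\end{proof}

\section{Complexity of the Joint cutting spheres algorithm}

Balls in $\R^n$ have VC dimension $n+1$. By the $\eps$-net theorem \cite{BEHW}, there is therefore an absolute integer $C_0$ with the following property. If $k\ge C_0n$ points are drawn independently from a probability measure on $\R^n$, then with probability at least $\frac12$ every closed ball containing them has measure at least $\frac12$. Define
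\[
\gamma_k=e^{-\Lambda/k}\quad(k<C_0n),\qquad
\gamma_k=\max\{e^{-\Lambda/k},\tfrac12\}\quad(k\ge C_0n).
\]

\begin{lemma}\label{lem:progress}
Let $r\le r^*$ and $N=N_\eps(r)$. Condition on the history up to line 6 of iteration $t$, suppose that $S\subset B_r$, and let $\mu$ be the uniform distribution on $S$. Then
\[
\E\,\mu(S\setminus U_{t+1})\ge\tfrac18(2N)^{-k}\gamma_k .
\]
\end{lemma}

\begin{proof}
Suppose first that $\mu\{f\le\eps\}\ge\frac12$. Choose $s'$ with $\mu(B_{s'})=\frac34$. With probability at least $\frac14$ we have $f(u_1)\le\eps$ and $u_1\in B_{s'}$, and then $U_{t+1}\subset B_{s'}$. The expectation is thus at least $\frac1{16}$, which suffices.

Now suppose that $\mu\{f>\eps\}\ge\frac12$. We begin by discretizing the cuts that can be generated. As the algorithm has not stopped, $0<h(0)\le1+L\le2L$. So each joint cut has the form $\langle b,\cdot\rangle+b_0-\|\cdot\|^2$ with $\|b\|\le L$ and $|b_0|\le2L$. Rounding $b$ and $b_0$ to fixed $\eta/2$-nets gives a function $\tilde q$ within $\eta$ of the cut on $B_1$. The sets $\{x\in B_1\mid\tilde q(x)\ge2\eta\}$ form a fixed family $\mathcal D$ with
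\[
|\mathcal D|\le(33L/\eps)^{n+1}\le\tfrac12e^\Lambda .
\]
For every joint cut $q$ there is $D\in\mathcal D$ with
\begin{equation}\label{eq:sandwich}
B_1\cap\{q\ge3\eta\}\subset D\subset\{q\ge\eta\}.
\end{equation}

Take the cuts $q^j$ of Definition~\ref{def:N}. Partition $S\cap\{f>\eps\}$ into Borel sets $S_1,\dots,S_N$ with $q^j\ge4\eta$ on $S_j$. Fix $j$ with $\mu(S_j)>0$, and condition on the event that all $k$ samples lie in $S_j$. This event has probability $\mu(S_j)^k$. The samples are then independent with law $\mu_j=\mu(\cdot\mid S_j)$, and by Lemma~\ref{lem:joint} their joint cut $q$ is at least $3\eta$ at each of them.

The conditional probability that some $D\in\mathcal D$ with $\mu_j(D)\le e^{-\Lambda/k}$ contains all samples is at most $|\mathcal D|e^{-\Lambda}\le\frac12$. By \eqref{eq:sandwich}, $\mu_j\{q\ge\eta\}\ge e^{-\Lambda/k}$ with conditional probability at least $\frac12$. If $k\ge C_0n$, the same holds with $\frac12$ in place of $e^{-\Lambda/k}$, because $\{q\ge\eta\}$ is a closed ball containing the samples.

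The set $\{q\ge\eta\}$ is disjoint from $U_{t+1}$. The events for different $j$ are disjoint, so by convexity of $a\mapsto a^{k+1}$,
\[
\E\,\mu(S\setminus U_{t+1})\ge\frac{\gamma_k}2\sum_{j=1}^N\mu(S_j)^{k+1}
\ge\frac{\gamma_k}2\,N(2N)^{-k-1}=\frac{\gamma_k}4(2N)^{-k}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
Suppose that Assumption~\ref{ass} holds. Let $r\le r^*$ and $N=N_\eps(r)$. The expected number of oracle calls made by Algorithm~\ref{alg} until it stops or $\OAP_t\cap B_r=\varnothing$ is at most
\begin{equation}\label{eq:upper}
C\Lambda^5\min\Big\{N\exp\big(2\sqrt{\Lambda\log(2N)}\big),\ (2N)^{C_0n}\Big\}.
\end{equation}
In particular, it returns an $\eps$-solution almost surely. Its expected total numbers of calls, iterations and cuts are bounded by \eqref{eq:upper} with $N=N_\eps$.
\end{theorem}

\begin{proof}
Let $M=\min_{1\le k\le K}(2N)^k/\gamma_k$. The choices $k=\lceil\sqrt{\Lambda/\log(2N)}\rceil$ and $k=\min\{K,C_0n\}$ give, respectively,
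\[
M\le2N\exp\big(2\sqrt{\Lambda\log(2N)}\big),\qquad M\le e\,(2N)^{C_0n}.
\]
Let $\tau$ be the first $t$ at which the algorithm stops or $\|x_t\|>r$. Put $v_t=\vol(U_t\cap B_r)$. On $\{\tau>t\}$ we have $v_t\ge e^{-\Lambda}$ by Lemma~\ref{lem:well}. So the least $i\ge0$ with $e^{-i}\vol U_t\le v_t$ is at most $K$. For this $i$ we have $S\subset B_r$ and $\vol S\ge v_t/e$.

With probability at least $1/(K(K+1))$, the algorithm draws this $i$ and a value of $k$ attaining $M$. Lemma~\ref{lem:progress} then shows that, on $\{\tau>t\}$, the conditional expectation of $v_{t+1}$ is at most $(1-\theta)v_t$, where
\[
\theta=\frac1{8eK(K+1)M}.
\]
Hence $e^{-\Lambda}\PP(\tau>t)\le\E[v_t\mathbf 1_{\tau>t}]\le e^{-\theta t}$, and
\[
\E\tau\le\sum_{t\ge0}\min\{1,e^{\Lambda-\theta t}\}\le1+\frac{\Lambda+1}\theta\le C\Lambda^3M .
\]
Each iteration adds one cut and makes at most $C\Lambda^2$ calls. This proves \eqref{eq:upper}. For $r=r^*$, the set $\OAP_t\cap B_r$ is never empty, so $\tau$ is the stopping time of the algorithm.
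\end{proof}

Excluding a ball amounts to proving a lower bound on $J^*$. For this task, Theorem~\ref{th:upper} compares Algorithm~\ref{alg} with all other methods on the same instance. Say that a list of oracle answers \emph{proves} a property of $f$ if every function that satisfies Assumption~\ref{ass} and is consistent with these answers has the property.

\begin{corollary}\label{cor:compete}
Suppose that some $N\ge1$ oracle answers prove that $f>\eps$ on $B_r$. Then Algorithm~\ref{alg} reaches $\OAP_t\cap B_r=\varnothing$ within an expected number of calls bounded by \eqref{eq:upper}.
\end{corollary}

\begin{proof}
The maximum of the $N$ tangent cuts satisfies Assumption~\ref{ass} and is consistent with the answers. So it exceeds $\eps$ on $B_r$. Hence $r<r^*$ and $N_\eps(r)\le N$. If the algorithm stops, then $\|x_t\|\ge\|\hat x\|>r$, so $\OAP_t\cap B_r=\varnothing$ in that case too.
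\end{proof}

\section{A lower bound for all methods}

An oracle is \emph{local} \cite{NY} if it gives the same answer at $x$ for any two functions that agree near $x$. It may return the whole subdifferential, or all derivatives that exist. A \emph{method} is any randomized procedure that accesses $f$ only through a fixed local oracle. It may query any point of $\R^n$ and has unlimited computing power.

We follow the usual scheme of comparing a random instance with a fixed reference instance. The construction uses the fact that two random vectors are nearly orthogonal fairly often, whereas a random vector is very rarely nearly orthogonal to a large subspace. A discrete form of this contrast underlies the lower bound for integer inner products in \cite{CLV}. The standard lifting $Z=XX^\top$ turns near-orthogonality into a linear inequality.

\subsection{The instances}

Let $n\ge11000$, $p=\lfloor\sqrt n/3\rfloor\ge34$ and $d=3p$. Fix an integer $j$ and numbers $\delta,\eps$ with
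\begin{equation}\label{eq:param}
1\le j\le p/34,\qquad 0<\delta\le1/(200n),\qquad 0<\eps\le\delta^{24}.
\end{equation}
Set
\[
\zeta=\delta^{11},\qquad\sigma=\delta^{12},\qquad m=\lceil\delta^{-16j^2}\rceil,\qquad\bar r^2=\tfrac14+2n\sigma^2 .
\]
For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\op$ the operator norm and $\|\cdot\|_\infty$ the largest absolute entry. Let $\mathbb S^d$ be the space of symmetric $d\times d$ matrices. Since $j+1\le p$, we have $d(j+1)+d(d+1)/2<d^2\le n$. We may thus identify $\R^n$ isometrically with $\R^{d\times(j+1)}\times\mathbb S^d\times\R^{n'}$ and write
\[
x=\Big(\frac X{2\sqrt d},\ \sigma Z,\ \sigma w\Big).
\]
The rows of $X$ are denoted by $X_a$. On $B_1$ we have $\|X\|\le2\sqrt d$.

Let $\mathcal V$ be a $\sqrt\zeta$-net in the ball of radius $4\sqrt d$ of $\R^{j+1}$, with $|\mathcal V|\le\delta^{-7(j+1)}\le\delta^{-14j}$. Let $G_1(x)$ be the maximum of $0$, $\|X\|_\infty-1$, $\|w\|_\infty$ and the affine functions
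\begin{equation}\label{eq:link}
2\langle v,X_a\pm X_b\rangle-\|v\|^2-2\mp2Z_{ab}\qquad(v\in\mathcal V,\ 1\le a,b\le d).
\end{equation}
These functions will force $Z$ to be close to $XX^\top$. Next, put
\begin{gather*}
G_2(x)=-2\lambda_{\min}(Z)-\delta^6,\qquad
\mathcal P=\{P\in\mathbb S^d\mid0\preceq P\preceq I/(2p),\ \tr P=1\},\\
\Psi_{\mathcal Q}(x)=\max_{P\in\mathcal Q}\big(\delta^3(1-\|P\|^2)-\langle P,Z\rangle\big)
\end{gather*}
for nonempty compact $\mathcal Q\subset\mathcal P$. Note that $\|P\|^2\le\frac12$ on $\mathcal P$. The function $\Psi_{\mathcal Q}$ supplies the nearly useless cuts.

The random data are independent matrices $Y_0,Y_1,\dots,Y_m$, uniform in the unit ball of $\R^{d\times j}$. Let $X^*$ be obtained from $Y_0$ by appending the nonnegative column that makes every row a unit vector. Put
\[
Z^*=X^*(X^*)^\top,\qquad\mathcal P^*=\{P\in\mathcal P\mid\langle P,Z^*\rangle\ge2\delta^3\}.
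\]
The set $\mathcal P^*$ contains $I/d$. The hidden cuts come from
\[
H^+(x)=\delta^6\|X-X^*\|_\infty-\min_{1\le i\le m}\langle Y_iY_i^\top,Z\rangle,\qquad
H^-(x)=\delta^6-\min_{1\le i\le m}\langle Y_iY_i^\top,Z\rangle .
\]
Finally, define
\begin{gather*}
G^0=\max\{G_1,G_2,\Psi_{\mathcal P}\},\quad
G^+=\max\{G_1,G_2,\Psi_{\mathcal P^*},H^+\},\quad
G^-=\max\{G^0,H^-\},\\
f^\bullet(x)=\tfrac14-\|x\|^2+\tfrac\sigma3G^\bullet(x),\qquad\bullet\in\{0,+,-\}.
\end{gather*}
The reference function $f^0$ does not depend on the random data.

\begin{lemma}\label{lem:valid}
The functions $f^0,f^+,f^-$ satisfy Assumption~\ref{ass} with $L=1$. Every $\eps$-solution for $f^+$ lies in $B_{\bar r}$.
\end{lemma}

\begin{proof}
Each $G^\bullet$ is a maximum of affine functions that are $16\sqrt d$-Lipschitz in $X$ and $2$-Lipschitz in $(Z,w)$. As a function of $x$, it is therefore convex with Lipschitz constant at most $32d+2/\sigma\le3/\sigma$. At a unit vector $x$ with $Z=0$ and $w=0$, we have $G^\bullet(x)\le16d$, so $f^\bullet(x)<0$.

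Let $x^*$ correspond to $(X^*,Z^*,0)$. There the functions \eqref{eq:link} are at most $\|X_a^*\pm X_b^*\|^2-2\mp2Z^*_{ab}=0$, and all other terms of $G^+$ are nonpositive as well. Moreover $\frac14\le\|x^*\|^2\le\frac14+n\sigma^2$, since $\|Z^*\|\le d$. So $x^*$ is feasible for $f^+$. As $\eps\le\sigma^2$, an $\eps$-solution has $\|x\|^2\le\frac14+(n+2)\sigma^2\le\bar r^2$.
\end{proof}

We need two estimates on small balls.

\begin{lemma}\label{lem:ball}
Let $Y$ be uniform in the unit ball of $\R^{d\times j}$, and let $\Pi$ be an orthogonal projector of rank $a$ on $\R^d$. For $0<s\le1$,
\[
s^{aj}\le\PP(\|\Pi Y\|\le s)\le2^{dj/2}s^{aj}.
\]
In particular, if $a=p$, then $\PP(\|\Pi Y\|^2\le\delta^2/8)\le\delta^{pj}$.
\end{lemma}

\begin{proof}
The map $Y\mapsto s\Pi Y+(I-\Pi)Y$ has determinant $s^{aj}$. It sends the unit ball into the event, which gives the lower bound. The event is contained in the image of $\{Y\mid\|\Pi Y\|\le1,\ \|(I-\Pi)Y\|\le1\}$. This set lies in the ball of radius $\sqrt2$, which gives the upper bound.
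\end{proof}

\subsection{Few cuts suffice}

The next lemma is where the nonconvexity of \eqref{P} is used.

\begin{lemma}\label{lem:rank}
Let $x\in B_{\bar r}$ and $g\ge G_1(x)$ satisfy $\frac14-\|x\|^2+\frac\sigma3g\le\eps$. Then
\[
g\le\zeta\qquad\text{and}\qquad\|Z-XX^\top\|_\op\le2n\zeta .
\]
\end{lemma}

\begin{proof}
We have $\frac\sigma3g\le\eps+2n\sigma^2\le3n\sigma^2$, so $g\le9n\sigma\le\zeta$. Since $g\ge0$, we also have $\|x\|^2\ge\frac14-\sigma^2$. Taking in \eqref{eq:link} the point $v$ nearest to $X_a\pm X_b$ gives
\[
\|X_a\pm X_b\|^2\le2\pm2Z_{ab}+2\zeta .
\]
Put $t_a=1+\zeta-\|X_a\|^2$. The two inequalities imply
\[
|Z_{ab}|\le2,\qquad2|Z_{ab}-\langle X_a,X_b\rangle|\le t_a+t_b ,
\]
and the case $a=b$ shows that $t_a\ge0$. Now $\|Z\|^2+\|w\|^2\le5n$, so
\[
\|X\|^2\ge4d\big(\tfrac14-6n\sigma^2\big)\ge d-d\zeta .
\]
Hence $\sum_at_a\le2d\zeta$. Every absolute row sum of the symmetric matrix $Z-XX^\top$ is then at most $2d^2\zeta\le2n\zeta$.
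\end{proof}

Let $\mathcal E$ be the event that for every $X$ with $\|X\|\le2\sqrt d$ there is $i\in\{1,\dots,m\}$ with $\|X^\top Y_i\|\le\delta^6$. Let $\C^\pm$ be the set of cuts $\frac14-\|\cdot\|^2+\frac\sigma3\ell$ of $f^\pm$, where $\ell$ ranges over the affine pieces of $\max\{G_1,H^\pm\}$.

\begin{proposition}\label{prop:few}\
\begin{enumerate}
\item $f^0>\eps$ on $B_{\bar r}$.
\item $|\C^\pm|\le\delta^{-17j^2}$ and $\PP(\mathcal E)\ge0.99$.
\item On $\mathcal E$, we have $\max_{q\in\C^-}q>\eps$ on $B_{\bar r}$.
\item On $\mathcal E$, we have $f^+(x)=\max_{q\in\C^+}q(x)$ at every $x\in B_{\bar r}$ where this maximum is at most $\eps$. Consequently $f^+$ has cut number $N_\eps\le\delta^{-17j^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that $x\in B_{\bar r}$ and $f^0(x)\le\eps$, and apply Lemma~\ref{lem:rank} with $g=G^0(x)$. Since $j+1\le p$, some $2p$-dimensional subspace is orthogonal to the columns of $X$. Let $P\in\mathcal P$ be its projector divided by $2p$. Then $\langle P,Z\rangle\le2n\zeta$, so $G^0(x)\ge\delta^3/2-2n\zeta>\zeta$, a contradiction.

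(ii) The number of pieces is at most
\[
1+2n+2d^2|\mathcal V|+2d(j+1)m\le7n\delta^{-16j^2}\le\delta^{-17j^2}.
\]
Take a $\delta^6/2$-net in $\{\|X\|\le2\sqrt d\}$ with at most $\delta^{-7n}$ points. It suffices that each net point $X$ has an index $i$ with $\|X^\top Y_i\|\le\delta^6/2$. Let $\Pi$ project onto the column space of $X$. Then $\|X^\top Y_i\|\le2\sqrt d\,\|\Pi Y_i\|$, so it is enough that $\|\Pi Y_i\|\le\delta^7$. By Lemma~\ref{lem:ball}, this has probability at least $\delta^{7j(j+1)}\ge\delta^{14j^2}$ for each $i$. Therefore
\[
1-\PP(\mathcal E)\le\delta^{-7n}\exp(-m\delta^{14j^2})\le\exp(7n/\delta-\delta^{-2})\le0.01 .
\]

(iii) and (iv). Assume $\mathcal E$, fix a sign, and let $x\in B_{\bar r}$ satisfy $\max_{q\in\C^\pm}q(x)\le\eps$. Lemma~\ref{lem:rank}, with $g=\max\{G_1(x),H^\pm(x)\}$, gives
\begin{equation}\label{eq:hit}
H^\pm(x)+\min_{1\le i\le m}\langle Y_iY_i^\top,Z\rangle\le\zeta+\delta^{12}+2n\zeta\le\delta^{10}.
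\end{equation}
For the sign $-$, the left side equals $\delta^6$. This contradiction proves (iii).

For the sign $+$, \eqref{eq:hit} says that $\|X-X^*\|_\infty\le\delta^4$. Hence
\[
\|Z-Z^*\|_\op\le2n\zeta+(\|X\|+\|X^*\|)\|X-X^*\|\le2n\zeta+3\sqrt d\cdot d\,\delta^4\le\delta^3 .
\]
So $\langle P,Z\rangle\ge\delta^3$ on $\mathcal P^*$, and $\Psi_{\mathcal P^*}(x)\le0$. Also $G_2(x)\le4n\zeta-\delta^6\le0$. Since $G_1\ge0$, we obtain $G^+(x)=\max\{G_1(x),H^+(x)\}$, as claimed. Thus, on $B_{\bar r}$, some cut of $\C^+$ exceeds $\eps$ wherever $f^+$ does. As $r^*\le\bar r$ by Lemma~\ref{lem:valid}, the bound on $N_\eps$ follows.
\end{proof}

\subsection{The useful cuts are hidden}

\begin{proposition}\label{prop:hidden}
For each fixed $x\in\R^n$, with probability at least $1-\delta^{pj/2}$, the functions $f^0$, $f^+$ and $f^-$ agree on a neighborhood of $x$.
\end{proposition}

\begin{proof}
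We first compare $\Psi_{\mathcal P}$ and $\Psi_{\mathcal P^*}$. The maximizer $P(Z)$ in $\Psi_{\mathcal P}(x)$ is the projection of $-Z/(2\delta^3)$ onto the convex set $\mathcal P$. So it is unique and continuous in $Z$. If $\langle P(Z),Z^*\rangle>2\delta^3$, the two functions therefore agree near $x$.

The $p$ largest eigenvalues of $P(Z)$ sum to at most $\frac12$. The other $2p$ thus sum to at least $\frac12$, so each of the $p$ largest is at least $1/(4p)$. Let $\Pi'$ project onto $p$ corresponding eigenvectors. Since $Z^*\succeq Y_0Y_0^\top$, the inequality $\langle P(Z),Z^*\rangle\le2\delta^3$ implies
\[
\|\Pi'Y_0\|^2\le8p\delta^3\le\delta^2/8 .
\]
By Lemma~\ref{lem:ball}, this has probability at most $\delta^{pj}$.

We now turn to $H^\pm$. Let $g=G^0(x)\ge0$, and let $\Pi$ project onto $p$ leading eigenvectors of $Z$. Neither depends on the random data. Suppose that $H^+(x)\ge g$ or $H^-(x)\ge g$. Since $\|X\|_\infty\le1+g$ and $\|X^*\|_\infty\le1$, in both cases some $i\ge1$ satisfies
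\begin{equation}\label{eq:visible}
g\le\delta^6(2+g)-\langle Y_iY_i^\top,Z\rangle .
\end{equation}
From $G_2(x)\le g$ we get $Z\succeq-\frac12(g+\delta^6)I$. As $\|Y_i\|\le1$, inequality \eqref{eq:visible} gives $(\frac12-\delta^6)g\le\frac52\delta^6$. Hence
\[
g\le6\delta^6\qquad\text{and}\qquad Z+4\delta^6I\succeq0 .
\]
Test the inequality $\Psi_{\mathcal P}(x)\le g$ with $P=(I-\Pi)/(2p)$. It shows that the mean of the $2p$ smallest eigenvalues of $Z$ is at least $\delta^3/2-6\delta^6\ge\delta^3/3$. The $p$ largest are then at least $\delta^3/3$, so $Z+4\delta^6I\succeq\frac13\delta^3\Pi$. Finally, \eqref{eq:visible} gives $\langle Y_iY_i^\top,Z\rangle\le2\delta^6$. Therefore
\[
\tfrac13\delta^3\|\Pi Y_i\|^2\le\langle Y_iY_i^\top,Z+4\delta^6I\rangle\le6\delta^6 ,
\]
that is, $\|\Pi Y_i\|^2\le18\delta^3\le\delta^2/8$. By Lemma~\ref{lem:ball}, this happens for some $i\ge1$ with probability at most $m\delta^{pj}$.

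Outside these two events, $\Psi_{\mathcal P^*}=\Psi_{\mathcal P}$ near $x$ and, by continuity, $H^\pm<G^0$ near $x$. So the three functions agree there. The total exceptional probability is at most
$(m+1)\delta^{pj}\le\delta^{pj-17j^2}\le\delta^{pj/2}$.
\end{proof}

\subsection{The oracle complexity of Problem (P)}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge11000$, $\eps\le n^{-48}$ and $n^{48}\le N\le\eps^{-n}$. Consider problems satisfying Assumption~\ref{ass} with $L=1$, and a method making at most
\begin{equation}\label{eq:lower}
T\le\exp\Big(c\sqrt{n\,\log N\,\min\{\log N,\log(1/\eps)\}}\Big)
\end{equation}
calls to a local oracle.
\begin{enumerate}
\item On some problem with $N_\eps\le N$, it returns an $\eps$-solution with probability at most $1/99$.
\item There is a radius $\bar r$, depending only on $n,\eps,N$, for which the following holds. Suppose that the method may declare that $\A\cap B_{\bar r}=\varnothing$, and does so with probability at most $\frac13$ whenever this is false. Then on some problem having at most $N$ cuts whose maximum exceeds $\eps$ on $B_{\bar r}$, it makes the declaration with probability less than $\frac12$.
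\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda=\frac1{24}\min\{\log N,\log(1/\eps)\}$ and $\delta=e^{-\lambda}\le n^{-2}$. The ratio $a=(\log N)/\lambda$ lies in $[24,24n]$. Take
\[
j=\min\big\{\lfloor\sqrt{a/17}\rfloor,\ \lfloor p/34\rfloor\big\}.
\]
Then \eqref{eq:param} holds, $\delta^{-17j^2}\le N$, and $j$ is at least a constant multiple of $\sqrt a$. So $pj\lambda$ is at least a constant multiple of $\sqrt{n\lambda\log N}$. For small $c$, \eqref{eq:lower} gives $T\le\delta^{-pj/4}$, and hence $(T+1)\delta^{pj/2}\le0.01$.

Fix the random seed of the method and run it on $f^0$. Its queries and its output point $\hat x$, if any, are at most $T+1$ points that do not depend on $Y_0,\dots,Y_m$. By Proposition~\ref{prop:hidden}, with probability at least $0.99$ the three functions agree near all these points. In that case, by induction on the calls, the runs on $f^0$, $f^+$ and $f^-$ coincide.

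(i) In that case also $f^+(\hat x)=f^0(\hat x)$. By Proposition~\ref{prop:few}(i), either $\hat x\notin B_{\bar r}$ or $f^+(\hat x)>\eps$. By Lemma~\ref{lem:valid}, $\hat x$ is not an $\eps$-solution for $f^+$. Averaged over the seed and the data, the success probability is thus at most $0.01$. Given $\mathcal E$, it is at most $1/99$. So some realization of the data in $\mathcal E$ has success probability at most $1/99$, and Proposition~\ref{prop:few}(iv) applies to it.

(ii) The declaration is false for every $f^+$. Its average probability on $f^-$ is therefore at most $\frac13+0.01$, and less than $\frac12$ given $\mathcal E$. Choose a realization in $\mathcal E$ accordingly and apply Proposition~\ref{prop:few}(ii) and (iii).
\end{proof}

\begin{remark}
By Proposition~\ref{prop:few}(iv), the outer approximation defined by $\C^+$ has exactly the same minimizers as \eqref{P}. So the lower bound does not depend on the tolerances chosen in Definition~\ref{def:N}. The proof also applies to minimizing the weakly convex function $f^+$ over $B_{\bar r}$ to accuracy $\eps$, since that minimum is nonpositive.
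\end{remark}

Let $Q(n,\eps,N)$ be the least $T$ for which some randomized method with at most $T$ first-order oracle calls has the following property. On every problem satisfying Assumption~\ref{ass} with $L=1$ and $N_\eps\le N$, and for every selection of subgradients, it returns an $\eps$-solution with probability at least $\frac12$. We can now state the main result.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for $n\ge11000$, $\eps\le n^{-48}$ and $\eps^{-1}\le N\le\eps^{-n}$,
\[
c\sqrt{n\log(1/\eps)\log N}\ \le\ \log Q(n,\eps,N)\ \le\ C\sqrt{n\log(1/\eps)\log N}.
\]
\end{theorem}

\begin{proof}
The oracle that returns the value and the subgradient of least norm is local, so the lower bound is Theorem~\ref{th:lower}(i). For the upper bound, stop Algorithm~\ref{alg} after twice the number of calls in \eqref{eq:upper} and use Markov's inequality. Here $\Lambda\le Cn\log(1/\eps)$ and $\log\Lambda\le\sqrt\Lambda$. Moreover $\log N\le\sqrt{n\log(1/\eps)\log N}$, because $N\le\eps^{-n}$.
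\end{proof}

\section{Conclusions}

Theorem~\ref{th:main} determines, up to a constant factor in the exponent, the cost of not knowing the best quadratic cuts. When polynomially many cuts suffice, the exponent of $1/\eps$ drops from order $n$ to order $\sqrt n$, and no method based on local information can lower it further. Corollary~\ref{cor:compete} and Theorem~\ref{th:lower}(ii) give the same law for certifying a lower bound on $J^*$.

The exponent is not determined here when $\log N$ is much smaller than $\log(1/\eps)$. For $n^{48}\le N\le1/\eps$ our lower bound is $N^{c\sqrt n}$, while the second term of \eqref{eq:upper} gives $N^{O(n)}\log^5(1/\eps)$. We have also not tested Algorithm~\ref{alg} numerically. A joint cut is valid however its points are chosen, so it can be added to existing implementations with heuristic sampling, although Theorem~\ref{th:upper} would then no longer apply.

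\begin{thebibliography}{99}

\bibitem{APS} J.~Alman, S.~Patel, and R.~A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

\bibitem{BCG} F.~Bachoc, T.~Cesari, and S.~Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In \emph{Advances in Neural Information Processing Systems} 34, 2021.

\bibitem{BBPR} E.~Bednarczuk, G.~Bruccola, J.-Ch. Pesquet, and K.~Rutkowski. Outer approximation scheme for weakly convex constrained optimization problems. arXiv:2409.14895, 2024.

\bibitem{BW} E.~Ben-Sasson and A.~Wigderson. Short proofs are narrow: resolution made simple. \emph{Journal of the ACM}, 48(2):149--169, 2001.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{BC} L.~Breiman and A.~Cutler. A deterministic algorithm for global optimization. \emph{Mathematical Programming}, 58:179--199, 1993.

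\bibitem{Bruccola} G.~Bruccola. Global solutions for the sensors placement problem via weakly convex optimization. arXiv:2607.15821, 2026.

\bibitem{Bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4):231--357, 2015.

\bibitem{CLV} A.~Chattopadhyay, S.~Lovett, and M.~Vinyals. Equality alone does not simulate randomness. In \emph{34th Computational Complexity Conference}, 2019.

\bibitem{HJL} P.~Hansen, B.~Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. \emph{Mathematics of Operations Research}, 16(2):334--350, 1991.

\bibitem{HJR} S.~Har-Peled, M.~Jones, and S.~Rahul. Active learning a convex body in low dimensions. arXiv:1903.03693, 2019.

\bibitem{Kelley} J.~E. Kelley, Jr. The cutting-plane method for solving convex programs. \emph{Journal of the Society for Industrial and Applied Mathematics}, 8(4):703--712, 1960.

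\bibitem{LP} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{PV} S.~Patel and S.~S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

\bibitem{Pirani} F.~M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.

\bibitem{Rubinov} A.~M. Rubinov. \emph{Abstract Convexity and Global Optimization}. Kluwer, 2000.

\bibitem{Zhao} R.~Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

\end{thebibliography}
\end{document}
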